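\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\AAND}{\mathbin{\mathrm{AND}}}
\newcommand{\UNION}{\mathbin{\mathrm{UNION}}}
\newcommand{\FILTER}{\mathbin{\mathrm{FILTER}}}
\newcommand{\NEX}{\mathbin{\textrm{\upshape NOT-EXISTS}}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\best}{\operatorname{best}}
\newcommand{\worst}{\operatorname{worst}}
\newcommand{\lex}{\operatorname{lex}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\side}{\operatorname{side}}
\newcommand{\sepp}{\operatorname{sep}}
\newcommand{\pev}{\operatorname{ev}}
\newcommand{\mem}{\operatorname{in}}
\newcommand{\no}{\operatorname{not}}
\newcommand{\ptype}{\mathsf{type}}
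\newcommand{\pnext}{\mathsf{next}}
\newcommand{\pon}{\mathsf{on}}
\newcommand{\phas}{\mathsf{has}}
\newcommand{\Ftwo}{\mathbb{F}_2}

\begin{document}

\title{The Cost of Unnesting Negation in SPARQL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The correlated negation of SPARQL, NOT-EXISTS, can be evaluated by nested iteration, which abandons a subquery at its first solution, or it can be unnested into an algebraic plan. This paper determines what unnesting costs in the worst case. We consider patterns built with left-deep AND, UNION, FILTER and NOT-EXISTS, and non-recursive plans measured by their largest intermediate table on graphs with $n$ triples.
First, for every $k$ we give a pattern that nested iteration evaluates with $O(n)$ index accesses, on every graph and in every scan order, while each equivalent plan in the core SPARQL algebra has size $\Omega(n^k)$.
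Then we show that with COUNT, cost $O(n^a)$, for $a\ge1$, can always be turned into size $O(n^{2a+\varepsilon})$. The factor 2 is optimal even with arbitrary numerical aggregates.
Finally, row numbering brings the size down to $O(n^{a+\varepsilon})$.
Both lower bounds concern plans that compare IRIs only for equality, and neither needs a complexity assumption.
\end{abstract}

\section{Introduction}

Database languages offer negation in two styles. One is a difference operator, which combines two tables computed independently. The other is a correlated subquery, which is run again for each outer tuple. Translating the second style into the first is known as unnesting, and it has been a standard task of query optimizers since the work of Kim \cite{Kim}. There are now methods that unnest arbitrary SQL queries \cite{SPL,NK}, although systems also retain correlated execution as an alternative \cite{EGGJ}.

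SPARQL has both styles. Angles and Gutierrez \cite{AG} proposed a core algebra, made of projection, selection, join, union and a simple difference, as a basis for the language. They singled out the correlation in NOT-EXISTS as the obstacle to a direct translation, and proposed a safe fragment in which difference takes its place. The relations among these operators, and with relational algebra, have been studied further in \cite{KK,KKC,AGH}. Those works deal with expressive power and with the length of translations. To use the algebra in place of correlated negation, one also needs to know whether a query that is cheap to run has a cheap algebraic form.

The difficulty is early termination. Consider the pattern
\[
(?X,\ptype,C)\NEX\big((?Y,\ptype,D)\NEX(?X,r,?Y)\big).
\]
For a value $x$ of $?X$, the loop over $?Y$ stops at the first $y$ for which $(x,r,y)$ is missing, so the total cost is linear. The pattern expresses relational division. Leinders and Van den Bussche \cite{LV} proved that every relational algebra expression for division has intermediate results of quadratic size, and observed that counting restores linearity. This gap between $n$ and $n^2$, which disappears with COUNT, is the largest that we could derive from the literature.

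In this paper we determine the gap for three types of non-recursive plans. We consider patterns with left-deep AND, UNION, FILTER and NOT-EXISTS, and charge nested iteration for its index accesses. A plan is charged only for its largest intermediate table, as in \cite{LV,AGM,CS}. Below, $n$ is the number of triples, $a\ge1$, and $\varepsilon>0$ is arbitrary.

\begin{itemize}
\item \emph{In the core algebra the loss is unbounded.} For every $k$ there is a pattern of cost $O(n)$, on all graphs and in all scan orders, whose equivalent plans all have size $\Omega(n^k)$ (Theorem~\ref{thm:core}).
\item \emph{With aggregation the exponent doubles.} Every pattern of cost $O(n^a)$ has a plan of size $O(n^{2a+\varepsilon})$ whose only aggregate is COUNT (Theorem~\ref{thm:count}). For each integer $a$, some pattern of that cost needs size $\Omega(n^{2a})$, whatever numerical functions and aggregates are allowed (Theorem~\ref{thm:agg}).
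\item \emph{With row numbering almost nothing is lost.} Every pattern has a plan of size $O(n+n^{\varepsilon}T)$ on each graph, where $T$ is its cost on that graph in the worst scan order (Theorem~\ref{thm:rank}).
\end{itemize}

Plans of the first two types compare IRIs only for equality. Within those types, the lower bounds apply to every equivalent plan, and hence to every unnesting method. They hold for patterns in the safe fragment of \cite{AG}, with NOT-EXISTS nested to a fixed depth.

The proofs draw on several known ideas. The hard graphs contain two paths with hidden crossings, a device familiar from lower bounds for counting logics \cite{CFI,Ete}, and we analyze them with a bijection argument in the manner of \cite{Hel,HLNW}. Storing a power set in the data, so that first-order logic can quantify over sets, comes from Gurevich's example on order invariance (see \cite{Lib}). Otto \cite{Otto} showed that an arbitrary choice can add expressive power even when the answer does not depend on it. Here the choice is made by early termination, and the query must itself verify, within its cost bound, that the choice is harmless. The factor 2 has the same form as the bound of decision tree depth by the product of the two certificate complexities (see \cite{BW}). The usual proof of that bound picks certificates one after another, whereas a plan has a constant number of stages and cannot pick one of several symmetric candidates.

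\paragraph{Organization of the paper.}
Section~\ref{sec:patterns} defines patterns and their cost, and Section~\ref{sec:plans} the three types of plans. Section~\ref{sec:lower} proves the lower bounds and Section~\ref{sec:upper} the upper bounds. Section~\ref{sec:concl} discusses the scope of the results.

\section{Graph patterns and nested iteration}
\label{sec:patterns}

Our notation follows \cite{AG}. Queries are fixed, so constants in asymptotic bounds may depend on the pattern and on the plan.

\paragraph{RDF graphs and mappings.}
A \emph{term} is an IRI or a literal, and numbers are literals. A \emph{graph} $G$ is a finite set of RDF triples, and $n=|G|$. A \emph{mapping} is a finite partial function from variables to terms, and $\mu_0$ is the empty mapping. Two mappings are \emph{compatible} if they agree on their common variables. A \emph{table} $\Omega$ is a finite multiset of mappings, with multiplicities $\card(\mu,\Omega)$.

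A \emph{triple pattern} $t$ is a triple of terms and variables. The \emph{children} of $\mu$ under $t$ form the set
\[
\ch_t(\mu)=\{\nu\supseteq\mu \mid \dom(\nu)=\dom(\mu)\cup\var(t),\ \nu(t)\in G\}.
\]
A \emph{filter constraint} is a Boolean combination of atoms $?X=c$, $?X={?Y}$ and $\operatorname{bound}(?X)$, with the usual three-valued semantics.

\paragraph{Syntax of patterns.}
The patterns of this paper are given by
\[
P::=\{\}\mid(P\AAND t)\mid(P\FILTER C)\mid(P\NEX P)\mid(P\UNION P),
\]
where $\{\}$ is the empty pattern and $t$ alone abbreviates $(\{\}\AAND t)$. Thus AND is left-deep, which fixes the order of the loops.

\paragraph{Nested iteration.}
A pattern is run in a \emph{context} $\mu$, which holds the outer bindings, and it emits extensions of $\mu$ on demand.
\begin{enumerate}
\item $\{\}$ emits $\mu$.
\item For each $\nu$ emitted by $P$, the pattern $(P\AAND t)$ makes one index \emph{lookup}, and then \emph{fetches} and emits the members of $\ch_t(\nu)$ one by one.
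\item $(P\FILTER C)$ passes on the mappings from $P$ under which $C$ is true.
\item For each $\nu$ emitted by $P$, the pattern $(P\NEX P')$ runs $P'$ in context $\nu$ until its first emission, and passes on $\nu$ if there is none.
\item $(P\UNION P')$ runs $P$ and then $P'$.
\end{enumerate}
The \emph{value} of $P$ on $G$ is the multiset emitted by a complete run in context $\mu_0$. This is the substitution semantics of NOT-EXISTS, with substituted variables regarded as bound.

\begin{definition}[Cost]
The cost of a run is its number of lookups and fetches. Each lookup may deliver its children in any order. The least and the greatest cost of a complete run of $P$ on $G$, over these orders, are denoted $\best(P,G)$ and $\worst(P,G)$.
\end{definition}

With constant-time index accesses, a run takes time proportional to one plus its cost. It stores no intermediate tables.

A pattern in which UNION occurs only inside right operands of NOT-EXISTS is a \emph{chain}: a sequence of triple steps, filter steps and NOT-EXISTS steps. Distributing a step over a preceding UNION does not change the run. So we may assume that every pattern is a union of chains.

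\paragraph{Tests.}
It is convenient to write subqueries as formulas. A \emph{test} over a set $W$ of bound variables is $\top$, an equality between a variable of $W$ and a term or another variable of $W$, or one of
\[
\neg\varphi,\qquad \varphi\lor\varphi',\qquad \exists[t]\,\chi,
\]
where $\varphi,\varphi'$ are tests over $W$ and $\chi$ is a test over $W\cup\var(t)$. It is evaluated in a context $\mu$ with domain $W$. Atoms cost nothing, and $\neg\varphi$ costs as much as $\varphi$. A disjunction evaluates $\varphi'$ only if $\varphi$ is false. The test $\exists[t]\,\chi$ \emph{visits} the children of $\mu$ until one satisfies $\chi$ or none is left, so
\begin{equation}\label{eq:cost}
\cost(\exists[t]\,\chi,\mu)=1+\sum_{\nu\text{ visited}}\big(1+\cost(\chi,\nu)\big).
\end{equation}
We use $\land$, $\to$ and $\forall[t]$ as the usual abbreviations. A triple pattern $t$ whose variables are all bound stands for $\exists[t]\top$, which costs at most 2.

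\begin{lemma}\label{lem:tests}
Fix the domain $W$ of the contexts.
\begin{enumerate}
\item[(i)] For each pattern $P$ there is a test that is true exactly when $P$ emits a mapping. It makes the same lookups and fetches as $P$ does up to its first emission.
\item[(ii)] For each test $\varphi$ there is a pattern $P_\varphi$ that emits the context once if $\varphi$ is true, and nothing otherwise. It makes the same lookups and fetches as $\varphi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A union becomes a disjunction, and the empty chain becomes $\top$. Consider the first step of a chain, and let $\chi$ be the test for the remaining steps. A triple step gives $\exists[t]\,\chi$. A NOT-EXISTS step gives $\neg\varphi\land\chi$, where $\varphi$ is the test for the inner pattern. A filter step gives $\theta\land\chi$, where $\theta$ says that the constraint is true. Since the bound variables are known, $\theta$ is a Boolean combination of equalities.

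(ii) Write $\no(P)$ for $(\{\}\NEX P)$. Take $\{\}$ for $\top$, a filter on $\{\}$ for an equality, and $\no(P_\varphi)$ for $\neg\varphi$. For $\varphi_1\lor\dots\lor\varphi_m$ and for $\exists[t_1]\cdots\exists[t_m]\,\chi$ take, respectively,
\begin{gather*}
\no(\no(P_{\varphi_1}\UNION\cdots\UNION P_{\varphi_m})),\\
\no(\no((t_1\AAND\cdots\AAND t_m)\NEX\no(P_\chi))).
\end{gather*}
In both directions, the runs correspond by induction on the syntax. \qed
\end{proof}

\section{Types of unnested plans}
\label{sec:plans}

A \emph{plan} is a finite expression built from operators on tables. Its leaves are $\{\mu_0\}$ and triple patterns $t$, the latter denoting $\ch_t(\mu_0)$. We write $E(G)$ for the value of a plan $E$ on $G$.

\subsubsection{Core plans.}
These use the core algebra of \cite{AG}: projection, selection by a filter constraint, join, multiset union, and the simple difference $\Omega_1\setminus\Omega_2$, which keeps the mappings of $\Omega_1$ compatible with no mapping of $\Omega_2$. To strengthen the lower bound we admit further primitives: the W3C operators of minus, filtered difference and filtered left-join, duplicate elimination, renaming, and binding a variable to a constant or to the value of another variable.

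\subsubsection{Aggregate plans.}
These may also use grouping with COUNT or with any aggregate function on multisets of numbers, any functions and predicates on numbers, and multiset difference (EXCEPT ALL). IRIs are still compared only for equality. In particular, there is no SAMPLE or LIMIT, and no MIN over IRIs.

\subsubsection{Ranking plans.}
Fix any linear order on terms. A ranking plan may, in addition, partition a table by some variables and attach to each mapping its position within its part, in the lexicographic order of the other variables. This is the window function ROW\_NUMBER of SQL.

\begin{definition}[Size]
The number $\size(E,G)$ is the largest number of distinct mappings in $E'(G)$, over all subplans $E'$ of $E$. The plan has size $\Omega(n^k)$ if, for some $\delta>0$, there are arbitrarily large graphs $G$ with $\size(E,G)\ge\delta|G|^k$.
\end{definition}

Size bounds from below the time of any engine that computes each intermediate table in full. A plan is \emph{equivalent} to a pattern if they have the same value on every graph. It \emph{decides} the pattern if their values are empty on the same graphs. Our upper bounds give equivalent plans, and our lower bounds apply to all deciding plans.

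The lower bounds need only three properties of the operators. Given a plan $E$, let $\Gamma$ be a set of terms containing all literals and all constants of $E$. Every value in an intermediate table occurs in $G$ or belongs to $\Gamma$. The \emph{type} $\tp(\mu,\nu)$ records the domains of $\mu$ and $\nu$, all equalities among the entries of both mappings, and the value of each entry that lies in $\Gamma$.

\begin{lemma}\label{lem:ops}
\begin{enumerate}
\item[(i)] If $E$ is an aggregate plan and $\gamma$ is a permutation of the terms fixing $\Gamma$ pointwise, then $E'(\gamma G)=\gamma E'(G)$ for every subplan $E'$.
\item[(ii)] For an operator of an aggregate plan, the multiplicity of $\mu$ in the output is determined by $\tp(\mu,\mu)$ and, for each input $\Omega$, the multiset of pairs $(\tp(\mu,\nu),\card(\nu,\Omega))$, where $\nu$ ranges over the distinct mappings of $\Omega$.
\item[(iii)] For an operator of a core plan, whether $\mu$ is in the output is determined by $\tp(\mu,\mu)$ and, for each input $\Omega$, the set $\{\tp(\mu,\nu)\mid\nu\in\Omega\}$.
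\end{enumerate}
\end{lemma}
\begin{proof}
Each restriction of $\mu$, including $\mu$ itself, is the only mapping $\nu$ with its type $\tp(\mu,\nu)$. So the data in (ii) give the input multiplicities of all restrictions of $\mu$. This settles selection, join, union, duplicate elimination and multiset difference.

For projection, renaming and binding (also to a computed number), the type tells whether $\nu$ is sent to $\mu$. For minus and for simple and filtered difference, it tells whether $\nu$ removes $\mu$. A left-join adds the multiplicities of a selected join and a filtered difference. For grouping, the type tells whether $\nu$ belongs to the group of $\mu$, and it gives all numbers in both mappings. This proves (ii).

For the core operators, membership depends only on the existence of input mappings with the properties just listed, which gives (iii). Finally, (i) is clear for leaves and follows from (ii) by induction, because $\gamma$ preserves types. \qed
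\end{proof}

\section{Lower bounds}
\label{sec:lower}

Fix $k\ge1$. Our graphs will hide one bit, namely whether two long paths end in crossed positions. They contain \emph{keys} of $2k$ kinds, and any choice of one key of each kind reveals the bit. The query quantifies $k$ keys existentially and $k$ keys universally. As the result does not depend on the keys, nested iteration exhausts only one of the two blocks. A plan, on the other hand, will have to hold all $2k$ kinds in one mapping. This gives the factor 2.

For the unbounded gap, the graph also certifies that the block to be exhausted has few keys. The certificate runs along the two paths, so it can be checked locally without disclosing which block that is.

\subsection{Two families of patterns}

Let $J=\{1,\dots,2k\}$ and $d=3k+3$. Put $\side(j)=0$ for $j\le k$ and $\side(j)=1$ for $j>k$. The \emph{vocabulary} consists of the distinct IRIs $\ptype$, $\pnext$, $\pon$, $\phas$, $a_0,a_1,b_0,b_1$, and the class names
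\[
S,\quad Z,\quad L_0,\dots,L_{2k},\quad H_1,\dots,H_{2k},\quad D_0,\dots,D_d.
\]
A class name $C$ also denotes the set of all $u$ with $(u,\ptype,C)\in G$, and $\exists u\in C$ abbreviates $\exists[(u,\ptype,C)]$. The members of $H_j$ are the keys of kind $j$.

Consider the following conditions on an arbitrary graph.
\begin{description}
\item[(C1)] Each $H_j$ is a non-empty subset of $D_0$. The classes $Z,L_0,\dots,L_{2k}$ are subsets of $S$, and $a_0,a_1,b_0,b_1\in L_0$.
\item[(C2)] For $0\le i<d$, each member of $D_{i+1}$ is the object of at most one triple, and for all $u\in D_i$ and $y\in S$ there is a triple $(u,y,v)$ with $v\in D_{i+1}$.
\item[(C3)] For $j\in J$ and $x\in H_j$, the relation $\{(u,v)\in L_{j-1}\times L_j\mid(u,x,v)\in G\}$ is an injective total function from $L_{j-1}$ to $L_j$.
\item[(C4)] The family of sets $\{v\in L_{2k}\mid(z,\phas,v)\in G\}$, for $z\in Z$, contains $\emptyset$ and is closed under adding an element of $L_{2k}$.
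\item[(C5)] The relation $\pnext$ is an injective partial function, and $a_0,a_1$ are not in its range. Each member of $L_0$ other than $b_0,b_1$ has a successor in $L_0$.
\item[(C6)] Each $x\in H_j$ has the triple $(x,\pon,a_{\side(j)})$. If $(w,\pon,v)$ and $(v,\pnext,v')$ are in $G$, then so are $(w,\pnext,w')$ and $(w',\pon,v')$ for some $w'$. If $(w,\pon,b_0)\in G$, then $w\in S$.
\end{description}

Condition (C2) gives $|D_{i+1}|\ge|D_i|\,|S|$. So (C1) and (C2) imply
\begin{equation}\label{eq:pad}
n\ \ge\ |D_0|\,|S|^d,\qquad |D_0|\ge1,\qquad |S|\ge1 .
\end{equation}
Call a test \emph{$q$-small} if each of its quantifiers either binds no new variable or ranges over $S$, and the latter are nested at most $q$ deep. When $S\neq\emptyset$, such a test costs $O(|S|^q)$. We write quantifiers over $Z$ or $L_j$ as quantifiers over $S$ followed by a membership test.

\begin{lemma}\label{lem:check}
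The conditions can be written as tests so that each of the conjunctions $\textup{(C1)}\land\dots\land\textup{(C5)}$ and $\textup{(C1)}\land\dots\land\textup{(C6)}$ costs $O(n)$ on every graph and in every order.
\end{lemma}
\begin{proof}
A condition is evaluated only when the preceding ones hold. For (C1), scan the classes and test each member at constant cost.

The first part of (C2) is
\[
\forall v\in D_{i+1}\ \forall[(u,y,v)]\ \forall[(u',y',v)]\ (u=u'\land y=y').
\]
If $v$ is the object of two or more triples, the innermost loop fails within two fetches. So each $v$ costs $O(1)$. The second part is
\[
\forall u\in D_i\ \forall y\in S\ \exists[(u,y,v)]\ (v,\ptype,D_{i+1}).
\]
A visited pair $(u,y)$ costs $O(1)$ plus a constant for each triple with subject $u$ and predicate $y$. Every visited pair, except possibly the last, has such a triple, and different pairs have different triples. The total is $O(n)$.

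Condition (C3) is a 3-small test for each key, and (C4) is 4-small. Both cost $O(n)$ by (\ref{eq:pad}). In (C5), functionality and injectivity are tested like the first part of (C2). After that, every lookup of a successor or predecessor has at most one match. Hence the rest of (C5), and all of (C6), cost $O(1)$ for each class member or $\pon$-triple scanned. \qed
\end{proof}

Assume (C1)--(C5). For $e\in\{0,1\}$, follow $\pnext$ from $a_e$ as long as it stays in $L_0$. By (C5) the two paths are simple and disjoint, and each ends in $b_0$ or $b_1$. Let $\beta(G)$ be the index $e$ of the path that ends in $b_0$.

Given keys $x_1,\dots,x_{2k}$, let $\mem(v_0,z)$ say that there are $v_1\in L_1,\dots,v_{2k}\in L_{2k}$ such that $G$ contains $(z,\phas,v_{2k})$ and all triples $(v_{j-1},x_j,v_j)$. Define the $(2k+3)$-small test $\psi$ as
\begin{multline*}
\forall z\in Z\ \Big(\big(\mem(a_1,z)\land\forall v,v'\in L_0\,(\mem(v,z)\land(v,\pnext,v')\to\mem(v',z))\big)\\
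\to\mem(b_0,z)\Big),
\end{multline*}
and put
\[
\Phi=\exists x_1\in H_1\cdots\exists x_k\in H_k\ \forall x_{k+1}\in H_{k+1}\cdots\forall x_{2k}\in H_{2k}\ \psi .
\]

\begin{definition}
The patterns $P_k$ and $Q_k$ are obtained by Lemma~\ref{lem:tests}(ii) from the tests $\textup{(C1)}\land\dots\land\textup{(C6)}\land\Phi$ and $\textup{(C1)}\land\dots\land\textup{(C5)}\land\Phi$, respectively.
\end{definition}

\begin{lemma}\label{lem:cheap}
Under \textup{(C1)--(C5)}, the test $\Phi$ is true if and only if $\beta(G)=1$. Over all graphs, $\worst(P_k,G)=O(n)$ and $\worst(Q_k,G)=O(n^k)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:check} we need only consider graphs on which $\Phi$ is reached. Fix keys $x_j\in H_j$. By (C3) they compose to an injection from $L_0$ to $L_{2k}$. By (C4), every subset of $L_{2k}$ is represented in $Z$. Therefore $\{v\in L_0\mid\mem(v,z)\}$ ranges over all subsets of $L_0$. Thus $\psi$ says that the path from $a_1$ contains $b_0$. Whatever the keys, it is true exactly when $\beta=\beta(G)$ equals 1. The same holds for $\Phi$, since no $H_j$ is empty.

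If $\beta=1$, each existential quantifier over keys stops at its first child. If $\beta=0$, each universal one does. In both cases the cost of $\Phi$ is
\[
O\Big(|S|^{2k+3}\prod_{\side(j)=\beta}|H_j|\Big).
\]
As $H_j\subseteq D_0$, this is $O(n^k)$ by (\ref{eq:pad}).

Now assume (C6) as well, and let the path from $a_\beta$ to $b_0$ have $r$ edges. If $x\in H_j$ and $\side(j)=\beta$, induction along the path shows that $w=\pnext^r(x)$ exists and that $(w,\pon,b_0)\in G$. So $w\in S$. Since $\pnext$ is injective, $|H_j|\le|S|$. The cost of $\Phi$ is then $O(|S|^{3k+3})=O(n)$. \qed
\end{proof}

\begin{remark}\label{rem:safe}
In Lemma~\ref{lem:tests}(ii), a disjunction or an existential block of any length adds a bounded number of NOT-EXISTS levels. After cancelling double negations, so does a conjunction or a universal block. Hence the nesting depth of $P_k$ and $Q_k$ is bounded independently of $k$.

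The patterns can also be made safe in the sense of \cite{AG}, which requires the variables shared by the two operands of a NOT-EXISTS to be certainly bound by the right operand. Use different variables for different quantifiers. Working from the outside in, begin each inner chain with copies of the triple steps that precede its NOT-EXISTS step. Each copy is fully bound and has exactly one match. The value is unchanged, and the cost grows by a constant factor.
\end{remark}

\subsection{The hard graphs}

Fix a plan $E$ with set of variables $W$. Let $\Gamma$ consist of the literals, the constants of $E$ and the vocabulary. The \emph{nodes} defined below are distinct IRIs, chosen outside $\Gamma$ except for $a_0,a_1,b_0,b_1$. Bits are added in $\Ftwo$.

Let $s,N_0,N_1\ge1$ and $\tau=(\tau_1,\dots,\tau_s)\in\Ftwo^s$. Write $\tau[i]=\tau_1+\dots+\tau_i$, and let $1_p$ be the $p$-th unit vector. The graph $G(\tau;N_0,N_1)$ has a \emph{plain} and a \emph{marked} variant. It consists of the following parts, together with the $\ptype$-triples for the stated classes.

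\begin{itemize}
\item \emph{Layers.} For $0\le j\le2k$, the class $L_j$ consists of nodes $\ell(j,i,e)$ with $0\le i\le s$ and $e\in\Ftwo$. We identify $a_e=\ell(0,0,e)$ and $b_e=\ell(0,s,e)$. For $i\ge1$ there are triples
\[
(\ell(0,i-1,e),\ \pnext,\ \ell(0,i,e+\tau_i)).
\]
\item \emph{Sets.} The class $Z$ has a node $z_X$ for each $X\subseteq L_{2k}$, with triples $(z_X,\phas,v)$ for $v\in X$.
\item \emph{Keys.} The class $H_j$ has a key $x(j,h,m)$ for each $h=(h_0,\dots,h_s)\in\Ftwo^{s+1}$ and each \emph{copy number} $m$ with $1\le m\le N_{\side(j)}$. For all $i$ and $e$ there is a triple
\[
(\ell(j-1,i,e),\ x(j,h,m),\ \ell(j,i,e+h_i)).
\]
\item \emph{Wires.} The \emph{wire} of $x=x(j,h,m)$ consists of the nodes
\[
x^i=w(i,\ \side(j)+\tau[i],\ j\bmod k,\ h,\ m),\qquad 0\le i\le s,
\]
where $x^0$ is identified with $x$. Different keys have disjoint wires. There are triples $(x^{i-1},\pnext,x^i)$ for $i\ge1$, and $(x^i,\pon,\ell(0,i,\side(j)+\tau[i]))$ for $i\ge0$.
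\item \emph{The class $S$.} It consists of the layer nodes and the set nodes. In the marked variant it also contains the wire nodes that are on $b_0$.
\item \emph{Padding.} The class $D_0$ consists of the keys. For $1\le i\le d$, the class $D_i$ has a node for each sequence $xy_1\cdots y_i$ with $x\in D_0$ and $y_1,\dots,y_i\in S$. There is a triple $(u,y,uy)$ for each $u\in D_0\cup\dots\cup D_{d-1}$ and $y\in S$.
\end{itemize}

By construction both variants satisfy (C1)--(C5), and the marked one satisfies (C6). The path from $a_e$ ends in $b_{e+\tau[s]}$, so $\beta=\tau[s]$.

The \emph{constituents} of a padding node $xy_1\cdots y_i$ are $x,y_1,\dots,y_i$. Any other node is its own only constituent. The nodes $\ell(j,i,e)$ and $x^i$ have \emph{level} $i$, and set nodes have no level. For the rest of this section, mappings have their domain in $W$ and their values among the nodes and $\Gamma$. Let $\lev(\mu)$ consist of $0$, $s$ and the levels of all constituents of values of $\mu$. Then
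\[
|\lev(\mu)|\le\lambda,\qquad\text{where }\lambda=2+(d+1)|W|.
\]
We say that $\mu$ \emph{touches} $j\in J$ in a given graph if a constituent of one of its values lies on the wire of a key of kind $j$.

For each kind $j$, choose a permutation of its copy numbers. Apply it to the wires of that kind, and extend the result entrywise to the padding nodes. This gives an automorphism of the graph that fixes $\Gamma$, which we call a \emph{copy automorphism}.

\begin{lemma}\label{lem:orbit}
Let $E$ be an aggregate plan and $G=G(\tau;N_0,N_1)$. If an intermediate table of $E$ on $G$ contains a mapping that touches every $j\in J'\subseteq J$, then $\size(E,G)\ge\prod_{j\in J'}N_{\side(j)}$.
\end{lemma}
\begin{proof}
For each $j\in J'$ select one occurrence of a constituent on a wire of kind $j$. Copy automorphisms change the copy numbers of these occurrences independently and arbitrarily. By Lemma~\ref{lem:ops}(i), all resulting mappings lie in the same table. \qed
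\end{proof}

Fix a variant and a number $M\ge1$, and write $G_\tau=G(\tau;M,M)$. These graphs have the same nodes and classes, and they differ only in their $\pnext$-triples. The successor of $w(i-1,e,\dots)$ is $w(i,e+\tau_i,\dots)$, with the same remaining arguments. So $G_\tau$ and $G_{\tau+1_p}$ differ only in triples whose object has level $p$. The next lemma moves a crossing from one level to another, at the expense of the keys of a single kind.

\begin{lemma}\label{lem:move}
Let $1\le p\le p'\le s$, $j_0\in J$ and $\tau'=\tau+1_p+1_{p'}$. There is a permutation $\gamma$ of the nodes that maps $G_\tau$ onto $G_{\tau'}$, fixes $\Gamma$ and preserves $\lev$. It fixes every mapping $\mu$ that does not touch $j_0$ in $G_\tau$ and satisfies $\lev(\mu)\cap[p,p')=\emptyset$.
\end{lemma}
\begin{proof}
Define $f\in\Ftwo^{s+1}$ by $f_i=1$ if and only if $p\le i<p'$. Then
\[
f_0=f_s=0,\qquad \tau'_i=\tau_i+f_{i-1}+f_i,\qquad \tau'[i]=\tau[i]+f_i .
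\]
Let $\gamma$ send $\ell(j,i,e)$ to $\ell(j,i,e+f_i)$ for $j<j_0$, and fix the other layers and the set nodes. Let it send $x(j_0,h,m)$ to $x(j_0,h+f,m)$, and fix the other keys. Let it send the wire of $x$ in $G_\tau$, level by level, to the wire of $\gamma x$ in $G_{\tau'}$.

Layer $0$ is always shifted by $f$. The displayed identities thus show that $\gamma$ fixes $a_e$ and $b_e$, and carries the $\pnext$- and $\pon$-triples of $G_\tau$ to those of $G_{\tau'}$. In particular it preserves $S$ in both variants, so it extends entrywise to the padding and preserves the padding triples. Layer $2k$ is fixed, and hence so are the $\phas$-triples.

In a layer-to-layer triple of a key of kind $j<j_0$, both ends are shifted by $f_i$. For $j>j_0$ nothing moves. For $j=j_0$ the image is
\[
(\ell(j_0-1,i,e+f_i),\ x(j_0,h+f,m),\ \ell(j_0,i,e+h_i)),
\]
which is a triple of the graph because $(e+f_i)+(h_i+f_i)=e+h_i$. All classes and levels are preserved, and $\gamma G_\tau=G_{\tau'}$.

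Finally, suppose $f_i=0$. Then $\gamma$ fixes the layer nodes of level $i$. Since $\tau'[i]=\tau[i]$, it also fixes $x^i$ whenever $x$ is not of kind $j_0$. This proves the last assertion. \qed
\end{proof}

\begin{lemma}\label{lem:touch}
For every aggregate plan $E$ there is an $s$ such that the following holds for both variants and all $M\ge1$. If $E(G_\tau)$ contains $\mu_0$ exactly when $\tau[s]=1$, then for some $\tau$ an intermediate table of $E$ on $G_\tau$ contains a mapping that touches every $j\in J$.
\end{lemma}
\begin{proof}
Put $r_g=(2\lambda)^g$. Let $g^*$ be the height of $E$, leaves having height $0$, and let $s=2r_{g^*}$. Suppose that for no $\tau$ does an intermediate mapping touch all of $J$. We prove the following by induction on $g$.

\smallskip
\noindent\emph{Claim.} Let $E'$ be a subplan of height at most $g$, and let $p\in\{1,\dots,s\}$ be at distance at least $r_g$ from every member of $\lev(\mu)$. Then, for all $\tau$,
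\[
\card(\mu,E'(G_\tau))=\card(\mu,E'(G_{\tau+1_p})).
\]

For $g=0$, the leaf $\{\mu_0\}$ is trivial, so let $E'$ be a triple pattern $t$. Since $p\notin\lev(\mu)$, we have $0<p<s$, and a node of level $p$ is neither in $\Gamma$ nor a value of $\mu$. So $\mu(t)$ is not among the triples in which the two graphs differ.

Assume the claim for $g$, and consider $g+1$. Leaves are already covered, so let $E'$ apply an operator to subplans of height at most $g$. If both multiplicities are zero, we are done. Otherwise we may assume $\mu\in E'(G_\tau)$, by exchanging $\tau$ and $\tau+1_p$ if necessary. Then $\mu$ does not touch some $j_0$ in $G_\tau$.

The integer interval $I=[p,p+r_{g+1})$ lies in $\{1,\dots,s\}$ and avoids $\lev(\mu)$. For each $p'\in I$, Lemma~\ref{lem:move} gives a permutation $\gamma_{p'}$ that fixes $\mu$ and maps $G_\tau$ onto $G_{\tau+1_p+1_{p'}}$. For each set $\Lambda$ of at most $\lambda$ levels, choose $p'(\Lambda)\in I$ at distance at least $r_g$ from all members of $\Lambda$. This is possible because at most $\lambda(2r_g-1)<r_{g+1}$ positions are excluded. Define
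\[
F(\nu)=\gamma_{p'(\lev(\nu))}\circ\nu .
\]
On the mappings with a given value of $\lev$, the function $F$ applies one fixed permutation that preserves $\lev$. Hence $F$ is a bijection on mappings. Also $\tp(\mu,F(\nu))=\tp(\mu,\nu)$, because this permutation fixes $\mu$ and $\Gamma$. For an operand $E''$ of $E'$, and $p'=p'(\lev(\nu))$, we have
\begin{align*}
\card(\nu,E''(G_\tau))&=\card(F(\nu),E''(G_{\tau+1_p+1_{p'}}))\\
&=\card(F(\nu),E''(G_{\tau+1_p})).
\end{align*}
The first equality is Lemma~\ref{lem:ops}(i), and the second is the induction hypothesis at position $p'$. The data in Lemma~\ref{lem:ops}(ii) are therefore the same on $G_\tau$ and on $G_{\tau+1_p}$. This proves the claim.

\smallskip
Apply the claim to $E$, $\mu_0$ and $p=r_{g^*}$. It says that $\mu_0$ has the same multiplicity in $E(G_\tau)$ and in $E(G_{\tau+1_p})$. But adding $1_p$ changes $\tau[s]$, which contradicts the hypothesis. \qed
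\end{proof}

\subsection{The size of core and aggregate plans}

The last lemma expresses that a core plan cannot notice additional copies of the keys.

\begin{lemma}\label{lem:inflate}
Let $E$ be a core plan and $N\ge M>2|W|$. In the marked variant, let $G=G(\tau;M,M)$ and $\beta=\tau[s]$. Let $G'=G(\tau;N_0,N_1)$ with $N_\beta=M$ and $N_{1-\beta}=N$. For every subplan $E'$, each mapping in $E'(G)$ is also in $E'(G')$.
\end{lemma}
\begin{proof}
Only the wires of keys of side $\beta$ end on $b_0$. So $S$ is the same in both graphs, and each node has at most one constituent on the wire of a key of side $1-\beta$. The graph $G$ is obtained from $G'$ by deleting the nodes for which this constituent has copy number above $M$, together with all triples that mention them.

Call a mapping \emph{old} if its values are nodes of $G$ or members of $\Gamma$. We show by induction that an old $\mu$ belongs to $E'(G)$ if and only if it belongs to $E'(G')$. For leaves this follows from the description of $G$.

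Let $E''$ be an operand of $E'$. By induction, every mapping in $E''(G)$ is in $E''(G')$. Conversely, let $\nu\in E''(G')$. Together, $\mu$ and $\nu$ involve at most $2|W|<M$ copy numbers of side $1-\beta$. So some copy automorphism of $G'$ fixes $\mu$ and sends $\nu$ to an old mapping $\nu'$. Then $\nu'\in E''(G')$, hence $\nu'\in E''(G)$, and $\tp(\mu,\nu')=\tp(\mu,\nu)$. The sets of types in Lemma~\ref{lem:ops}(iii) therefore agree on $G$ and $G'$, which completes the induction. \qed
\end{proof}

The preceding lemmas yield both lower bounds.

\begin{theorem}\label{thm:core}
For every $k\ge1$, the pattern $P_k$ satisfies $\worst(P_k,G)=O(n)$ over all graphs, and every core plan that decides it has size $\Omega(n^k)$.
\end{theorem}
\begin{proof}
The cost bound is Lemma~\ref{lem:cheap}. Let $E$ decide $P_k$. We may assume that $E$ ends with a projection on no variables, since this does not increase its size. Take $s$ from Lemma~\ref{lem:touch}, the marked variant, and $M=2|W|+1$. By Lemmas~\ref{lem:cheap} and~\ref{lem:touch}, for some $\tau$ an intermediate mapping on $G(\tau;M,M)$ touches all of $J$.

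For every $N\ge M$, this mapping also occurs on the graph $G'$ of Lemma~\ref{lem:inflate}. There it touches the $k$ kinds that have $N$ copies, so $\size(E,G')\ge N^k$ by Lemma~\ref{lem:orbit}. Since $s$ and $S$ do not depend on $N$, each key contributes a fixed number of triples. Thus $|G'|=\Theta(N)$. \qed
\end{proof}

\begin{theorem}\label{thm:agg}
For every $k\ge1$, the pattern $Q_k$ satisfies $\worst(Q_k,G)=O(n^k)$ over all graphs, and every aggregate plan that decides it has size $\Omega(n^{2k})$.
\end{theorem}
\begin{proof}
The cost bound is again Lemma~\ref{lem:cheap}. Let $E$ decide $Q_k$ and end with a projection on no variables. Take $s$ from Lemma~\ref{lem:touch} and use the plain variant. For every $M$, Lemmas~\ref{lem:touch} and~\ref{lem:orbit} give a $\tau$ such that $E$ has size at least $M^{2k}$ on $G(\tau;M,M)$. In this variant $S$ does not depend on $M$, so the graph has $\Theta(M)$ triples. \qed
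\end{proof}

\section{Upper bounds}
\label{sec:upper}

Both constructions have the same outline. Write $P$ as a union of chains, and take the multiset union of plans for the chains. Process a chain from left to right, keeping the table $R$ of the mappings emitted by the steps seen so far. This table has no duplicates, and its mappings have a common domain $W$. Outermost chains are run to the end, so
\begin{equation}\label{eq:outer}
|R|\le1+\best(P,G).
\end{equation}
A triple step is a join, and a filter step is a selection. For a NOT-EXISTS step, let $\varphi$ be the test that Lemma~\ref{lem:tests}(i) gives for the inner pattern. It remains to determine the truth value of $\varphi$ in all contexts of $R$. We know that in any run of $P$, the costs of these evaluations add up to at most the cost of the run.

We describe plans with an input table $R$, for which another plan is later substituted. Projections are followed by duplicate elimination. Note that on tables with a common domain, simple difference is set difference, and that different contexts have disjoint sets of children.

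Budgets are powers of
\[
K=(c(n+1))^{1/\kappa},
\]
where $c\ge2$ and $\kappa\ge1$ are integer constants to be chosen. The number $n$ is a count, and $x\ge K^r$ is equivalent to $x^\kappa\ge(c(n+1))^r$. So comparisons with budgets need only integer addition and multiplication.

A plan can find the numbers $|\ch_t(\mu)|$, for $\mu\in R$, without listing the children. It groups the table of $t$ by $\var(t)\cap W$, counts, and joins the result with $R$. A missing count means zero. These tables have size $O(n+|R|)$.

\subsection{Unnesting with COUNT}

Let $\best(\varphi,\mu)$ be the least cost of $\varphi$ in context $\mu$ over all orders. We compute a predicate that separates the contexts where $\varphi$ is cheaply false from those where it is cheaply true. It may give any answer in the other contexts.

\begin{lemma}\label{lem:sep}
Let $\varphi$ have quantifier depth $q$, and let $i,j\ge0$ be integers. There is a predicate $\sepp^{i,j}_\varphi$ on contexts, depending on $G$, such that:
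\begin{enumerate}
\item[(a)] if $\varphi$ is false at $\mu$ and $\best(\varphi,\mu)\le K^i$, then $\sepp^{i,j}_\varphi(\mu)$ is false;
\item[(b)] if $\varphi$ is true at $\mu$ and $\best(\varphi,\mu)\le K^j$, then $\sepp^{i,j}_\varphi(\mu)$ is true;
\item[(c)] an aggregate plan computes $\{\mu\in R\mid\sepp^{i,j}_\varphi(\mu)\}$ from $R$, with tables of size $O(n+|R|K^{i+j+q})$ for all $G$ and $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $\varphi$, for all $i$ and $j$ at once. Atoms are evaluated exactly. For the connectives put
\[
\sepp^{i,j}_{\neg\chi}=\neg\sepp^{j,i}_{\chi},\qquad
\sepp^{i,j}_{\chi\lor\chi'}=\sepp^{i,j}_{\chi}\lor\sepp^{i,j}_{\chi'}.
\]
A false disjunction costs at least as much as each disjunct. A true disjunction costs at least as much as its first true disjunct. So (a) and (b) are inherited, and (c) needs only difference, union and duplicate elimination.

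Let $\varphi=\exists[t]\,\chi$. For a context $\mu$ define
\[
A_0(\mu)=\ch_t(\mu),\qquad A_r(\mu)=\{\nu\in A_{r-1}(\mu)\mid\sepp^{r,j}_\chi(\nu)\}\quad(1\le r\le i).
\]
Let $\sepp^{i,j}_\varphi(\mu)$ be true if and only if $|A_r(\mu)|\ge K^{i-r}$ for some $r\in\{0,\dots,i\}$.

(a) Here $\chi$ is false at all children, and all of them are visited. Every $\nu\in A_r(\mu)$ satisfies $1+\best(\chi,\nu)\ge K^r$. This is trivial for $r=0$, and for $r\ge1$ it follows from (a) for $\chi$. By (\ref{eq:cost}),
\[
|A_r(\mu)|\,K^r<\best(\varphi,\mu)\le K^i
\]
for every $r$. So the predicate is false.

(b) A cheapest evaluation finds a child $\nu$ at which $\chi$ is true, and this child has $\best(\chi,\nu)\le K^j$. By (b) for $\chi$, it belongs to every $A_r(\mu)$. Hence $|A_i(\mu)|\ge1=K^0$, and the predicate is true.

(c) Let $R_r$ be the set of all $\mu\in R$ such that $|A_{r'}(\mu)|<K^{i-r'}$ for every $r'\le r$. Let $B_r$ be the union of the sets $A_r(\mu)$ for $\mu\in R_r$. Then $|B_r|\le|R|K^{i-r}$.

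The plan obtains $R_0$ from the numbers of children, and only then computes $B_0$, by joining $R_0$ with $t$. For $r=1,\dots,i$ it applies the plan for $\sepp^{r,j}_\chi$ to $B_{r-1}$. The tables involved have size
\[
O\big(n+|R|K^{i-r+1}\cdot K^{r+j+q-1}\big)=O\big(n+|R|K^{i+j+q}\big).
\]
Counting the surviving children of each context gives $R_r$, and joining these children with $R_r$ gives $B_r$. The output is $R\setminus R_i$. As $i$ is a constant, this is a finite expression. \qed
\end{proof}

A bound on the total cost lets us turn these separators into exact answers. The bound is needed only for the most favorable order.

\begin{theorem}\label{thm:count}
Let $P$ be a pattern with $\best(P,G)=O(n^a)$ over all graphs, where $a\ge1$. For every $\varepsilon>0$ there is an equivalent aggregate plan of size $O(n^{2a+\varepsilon})$. Beyond the operators of core plans, it uses only COUNT and addition, multiplication and comparison of integers.
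\end{theorem}
\begin{proof}
Choose $c$ so that $1+\best(P,G)\le(c(n+1))^a$ for all $G$, and put $m=\lceil a\kappa\rceil$. Consider a NOT-EXISTS step of an outermost chain, with table $R$ and a test $\varphi$ of quantifier depth $q$. Then
\[
n\le K^m,\qquad |R|\le K^m,\qquad\sum_{\mu\in R}\best(\varphi,\mu)\le K^m .
\]
In rounds $r=0,\dots,m$, treat each context $\mu$ that is still undecided as follows. Declare $\varphi$ false if $\sepp^{r,m}_\varphi(\mu)$ is false, and declare it true if $\sepp^{m,r}_\varphi(\mu)$ is true. Since $\best(\varphi,\mu)\le K^m$, the first declaration is correct by Lemma~\ref{lem:sep}(b), and the second by Lemma~\ref{lem:sep}(a).

By the same lemma, a context with $\best(\varphi,\mu)\le K^r$ is decided by the end of round $r$. So at most $K^{m-r}$ contexts remain after round $r$, and none remains after round $m$. Round $r$ therefore receives at most $K^{m-r+1}$ contexts, and its tables have size
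\[
O\big(n+K^{m-r+1}\cdot K^{m+r+q}\big)=O\big(K^{2m+q+1}\big)=O\big(n^{2a+(q+3)/\kappa}\big).
\]
It suffices to take $\kappa\ge(q+3)/\varepsilon$ for all the steps. \qed
\end{proof}

By Theorem~\ref{thm:agg}, no smaller constant can replace the factor 2. Theorems~\ref{thm:core} and~\ref{thm:count} also show that COUNT can lower the size of plans for a first-order query from $\Omega(n^k)$ to $O(n^{2+\varepsilon})$, with $k$ arbitrary.

\subsection{Unnesting with row numbering}

The plan of Theorem~\ref{thm:count} depends on a known cost bound for its correctness. With row numbering no such knowledge is needed, because a plan can imitate one particular run.

Let every lookup deliver its children in the lexicographic order of the new variables, and let $\lex(\varphi,\mu)$ be the resulting cost of a test. In this subsection $c=2$.

\begin{lemma}\label{lem:rank}
Let $\varphi$ have quantifier depth $q$, and let $i\ge0$ be an integer. There is a partial function $\pev^i_\varphi$ on contexts that gives the truth value of $\varphi$ wherever it is defined, and is defined whenever $\lex(\varphi,\mu)\le K^i$. A ranking plan computes it on $R$, with tables of size $O(n+|R|K^{i+q})$ for all $G$ and $R$.
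\end{lemma}
\begin{proof}
Represent the function by two tables, holding the contexts found true and those found false. Atoms are evaluated exactly, and negation exchanges the two tables. A disjunction is found true if one disjunct is, and false if both are, using the same $i$. These cases follow directly by induction.

Let $\varphi=\exists[t]\,\chi$. List the first $\lfloor K^i\rfloor$ children of each context. To do so, number the table of $t$ within the parts given by $\var(t)\cap W$, select the positions up to $K^i$, and then join with $R$.

In rounds $r=1,\dots,i$, number the listed children of each context that are still undecided, and apply $\pev^r_\chi$ to the first $\lfloor K^{i-r+1}\rfloor$ of them. The tables of round $r$ have size
\[
O\big(n+|R|K^{i-r+1}\cdot K^{r+q-1}\big)=O\big(n+|R|K^{i+q}\big).
\]
Answer true if some child has been found true. Answer false if the number of children found false equals $|\ch_t(\mu)|$. Both answers are correct.

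Suppose that $\lex(\varphi,\mu)\le K^i$, and let $V$ be the set of visited children. It is an initial segment of $\ch_t(\mu)$, and by (\ref{eq:cost})
\[
\sum_{\nu\in V}(1+\lex(\chi,\nu))<K^i .
\]
In particular all of $V$ is listed. We show that after $r$ rounds every undecided $\nu\in V$ has $1+\lex(\chi,\nu)\ge K^r$. This is trivial for $r=0$. If it holds for $r-1$, then fewer than $K^{i-r+1}$ members of $V$ are undecided. They precede all other undecided children, so round $r$ treats them all, and it decides those with $\lex(\chi,\nu)\le K^r$.

After $i$ rounds, therefore, all of $V$ is decided. Either $V$ contains a child at which $\chi$ is true, or $V=\ch_t(\mu)$. In both cases an answer is given. \qed
\end{proof}

Trying the budgets in increasing order gives a bound for each individual graph.

\begin{theorem}\label{thm:rank}
From a pattern $P$ and a rational $\varepsilon>0$ one can compute an equivalent ranking plan $E$ such that, over all graphs $G$,
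\[
\size(E,G)=O\big(n+n^{\varepsilon}\worst(P,G)\big).
\]
\end{theorem}
\begin{proof}
We may assume $\varepsilon\le1$. A lookup has at most $n$ children, so the syntax of $P$ gives an $m$ such that $\worst(P,G)\le K^m$ for all $G$.

Consider a NOT-EXISTS step of an outermost chain, with table $R$ and a test $\varphi$ of quantifier depth $q$. In rounds $r=0,\dots,m$, apply $\pev^r_\varphi$ to the undecided contexts. By Lemma~\ref{lem:rank}, all contexts are decided correctly.

Let $T=1+\worst(P,G)$. Round $0$ receives at most $T$ contexts, by (\ref{eq:outer}). A context that reaches round $r\ge1$ has $\lex(\varphi,\mu)>K^{r-1}$, so there are at most $T/K^{r-1}$ of them. All tables therefore have size $O(n+TK^{q+1})$. It suffices to take $\kappa\ge(q+1)/\varepsilon$ for all the steps. \qed
\end{proof}

\section{Conclusions}
\label{sec:concl}

We have measured the cost of replacing correlated negation by algebra. In the worst case, and up to an arbitrarily small $\varepsilon$, the exponent is multiplied by an unbounded factor for core plans, by 2 for aggregate plans, and by 1 for ranking plans. Thus no rewriting into the core algebra preserves efficiency up to a fixed polynomial, even on safe patterns of fixed nesting depth. Counting and row numbering are useful as internal operators even for queries that mention neither.

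The hard patterns were designed for the proofs, and we make no claim about typical workloads. The lower bounds concern tables computed in full, and they do not cover recursion, property paths, order comparisons on IRIs, SAMPLE or LIMIT. We leave open whether SAMPLE together with COUNT improves the factor 2, and whether the factors $n^\varepsilon$ can be removed.

\end{document}
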